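\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information with Power Constraints: Nearly Tight Bounds on the Relaxation Gap for Every Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central controller collects updates from $N$ power-constrained sensors over independent, uniformly ergodic Markov channels, and can schedule $M$ sensors per slot. Tang, Wang, Song and Song showed that, for fixed $M/N$, the average \textit{Age of Information} (AoI) can be brought within $\mathcal{O}(1/\sqrt N)$ of the bound obtained by relaxing the bandwidth constraint. We determine the worst-case size of this gap for every $M$, up to logarithmic factors. Let $T\ge N/M$ be such that every power budget pays for one transmission in the cheapest channel state per $T$ slots. We construct a policy that meets all constraints and whose gap is at most $(\sqrt M+T^{1/3}+\sqrt{T/M})/N$ times a polylogarithm of $MT$. We also show that each of the three terms is necessary in the worst case. When $T=\mathcal{O}(N/M)$, the gap is $\tO(1/\sqrt N)$ for all $M$, and it falls to $\tO(N^{-4/5})$ at $M=N^{2/5}$. The policy is causal, but we do not claim that it runs in polynomial time.
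\end{abstract}

\section{Introduction}
A monitoring network usually has far more sensors than it can hear at once. Each sensor has a limited power supply and a fading link, so it prefers to transmit when its channel is good. The controller wants fresh data from every sensor, and measures freshness by the \textit{Age of Information} (AoI) \cite{kaul}.

Tang, Wang, Song and Song \cite{tang} studied this problem with $N$ sensors and a bandwidth of $M$ transmissions per slot. Imposing the bandwidth constraint only on average gives a lower bound on the AoI, which they compute by linear programming (LP). Their main result \cite[Theorem 2]{tang} states that a truncated policy comes within $\mathcal{O}(1/\sqrt N)$ of this bound when $\theta=M/N$ is constant. The estimate in their proof carries a factor of order at least $\theta^{-3}$, so it says little when bandwidth is scarce.

This paper asks how far the minimum AoI can be from the LP bound for general $N$ and $M$. Two effects have to be controlled. First, sensors with different update periods drift through each other and collide. Second, sensors that wait for good channels transmit at random times. Neither effect can be absorbed by leaving bandwidth unused, because one unused transmission adds about $(N/M)^2$ to the summed AoI.

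Our contributions are as follows. They assume independent channels with a common mixing bound. The time scale $T\ge N/M$, defined in \eqref{eq:T}, accounts for small power budgets.
\begin{itemize}
\item We give a causal way to correlate the sensors, so that their total load stays nearly constant while each sensor's virtual process keeps its exact law. It departs from the observed channels for only $\mathcal{O}(\sqrt M)$ transmissions per slot on average.
\item We construct a feasible policy whose AoI exceeds the LP bound by $\tO((\sqrt M+T^{1/3}+\sqrt{T/M})/N)$ (Theorem~\ref{th:upper}). All sensors may be different, and no non-degeneracy or stability condition is imposed. For $T=\mathcal{O}(N/M)$ and $M=N^{a}$ with $0<a<1$, this is polynomially smaller than $1/\sqrt N$.
\item We give networks in which no policy does better, apart from logarithmic factors (Theorem~\ref{th:lower}).
\end{itemize}
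The policy uses conditional expectations over long channel sequences, and we do not bound its running time.

Section II discusses earlier work, and Section III gives the model. Section IV treats the sensors one at a time, and Section V combines them. Section VI gives the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

\textit{Notations: }$C$ and $c$ are positive constants that depend only on the mixing parameters $H,p$ in \eqref{eq:mix} and may change from line to line. The symbol $\tO(\cdot)$ hides such a constant times an absolute power of $\ln(2MT)$. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy.

\section{Related Work}
Multi-user AoI scheduling with constant-factor guarantees was studied in \cite{kadota}. Asymptotic optimality was shown for Whittle's index policy in \cite{maatouk}, and for truncated policies in \cite{tang,hatami}. These asymptotic results keep $M/N$ fixed.

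The same scaling is used for restless bandits and weakly coupled Markov decision processes. A gap of $\mathcal{O}(1/\sqrt N)$ is known for identical arms \cite{ftva} and for fully heterogeneous arms \cite{zhang}. For identical arms, exponentially small gaps \cite{gast,hongexp} and $\mathcal{O}(1/N)$ gaps \cite{hong26} hold under non-degeneracy and stability conditions. Without these conditions the order $1/\sqrt N$ can be unavoidable \cite{gast,hongexp}, and Theorem~\ref{th:lower}(i) rests on the same effect. These works have a fixed finite state space and no per-arm constraint, so they do not cover our model with $M=o(N)$.

With constant channels and $M=1$, our problem is close to spacing the letters of a word evenly. This has been studied as response time variability \cite{rtv} and through quasi-regular sequences \cite{kempe}. For periods within a factor of two of each other, \cite{pinwheel} keeps every gap below its period plus a polylogarithmic term. These models have no channel randomness.

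Several of our tools are adapted from other fields. Running virtual copies of the relaxed policy follows \cite{ftva}. Lemma~\ref{le:balance} is a sequential relative of the Gram--Schmidt walk \cite{gsw,harshaw}, and it uses the linear tilts of localization schemes \cite{chen}. Turning relative entropy into a coupling with few disagreements is Marton's method \cite{marton}. Lemma~\ref{le:gauss} walks in a kernel as in \cite{beck,lovett}.

\section{System Model and Problem Formulation}
\subsection{Network Model}
We use the model of \cite{tang}, with $1\le M<N$. The channel $q_n(t)$ of sensor $n$ is a finite Markov chain with transition matrix $P_n$, observed at the start of slot $t$. The channels are independent and start in steady state. We assume that there are $H\ge1$ and $p>0$ with
\begin{equation}
P_n^H(q,q')\ge p\quad\text{for all }n,q,q'.\label{eq:mix}
\end{equation}
Any finite list of ergodic chains has this property.

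If sensor $n$ is scheduled, written $u_n(t)=1$, it spends power $\omega_n(q_n(t))>0$ and its update is delivered. Its average power budget is $\mathcal{E}_n>0$. For each sensor we fix a state that minimizes $\omega_n$, and call it the \textit{cheapest} state. The network \textit{has time scale $T$} if
\begin{equation}
T\ge N/M\quad\text{and}\quad T\mathcal{E}_n\ge\min_q\omega_n(q)\ \text{ for all }n.\label{eq:T}
\end{equation}
If every budget is at least a fixed fraction of the power used by round robin, as in the simulations of \cite{tang}, we can take $T=\mathcal{O}(N/M)$.

\subsection{Age of Information}
The AoI starts at $x_n(1)=1$. We have $x_n(t+1)=1$ if $u_n(t)=1$, and $x_n(t+1)=x_n(t)+1$ otherwise. Policies are causal and may be randomized. The average AoI of a policy $\pi$ is
\[
J(\pi)=\limsup_{L\to\infty}\frac1{NL}\E_\pi\sum_{t=1}^L\sum_{n=1}^Nx_n(t).
\]

\subsection{Problem Formulation}
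\begin{pb}[Hard bandwidth constraint]\label{pb:hard}
Minimize $J(\pi)$ subject to $\sum_nu_n(t)\le M$ in every slot, and
\begin{equation}
\limsup_{L\to\infty}\frac1L\E_\pi\sum_{t=1}^Lu_n(t)\omega_n(q_n(t))\le\mathcal{E}_n\quad\forall n.\label{eq:power}
\end{equation}
\end{pb}
\begin{pb}[Relaxed bandwidth constraint]\label{pb:rel}
Minimize $J(\pi)$ subject to \eqref{eq:power} and $\limsup_L\frac1L\E_\pi\sum_{t\le L}\sum_nu_n(t)\le M$.
\end{pb}

Denote the optimal values by $J^*$ and $J_R$, so that $J_R\le J^*$. A policy is \textit{feasible} if it meets the constraints of Problem~\ref{pb:hard}. We will show that the worst case of $N(J^*-J_R)$ is governed by
\[
\Psi=\sqrt M+T^{1/3}+\sqrt{T/M}.
\]

\section{Scheduling by Sensor-Level Decomposition}
\subsection{Characterization of the Relaxed Optimum}
A \textit{rule} for one sensor transmits with a probability that depends on its age and channel state. We always run a rule in steady state on a virtual age, and call its transmissions \textit{requests}. Let $r$ be its request rate, $a$ its mean age, and $I$ the length of a typical interval between requests. Then
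\begin{equation}
\E I=1/r,\qquad 2a=1+r\E I^2=1+1/r+r\operatorname{Var}I.\label{eq:age}
\end{equation}
The next lemma is a quantitative form of the threshold structure found in \cite{tang}.

\begin{lemma}\label{le:relax}
Problem~\ref{pb:rel} is solved by $N$ independent rules. They satisfy \eqref{eq:power}, $\sum_nr_n\le M$, $\sum_na_n=NJ_R$ and $a_n\le CT$. There are integers $\tau_n\ge1$ such that, for all $k\ge0$,
\begin{equation}
I_n\ge\tau_n,\qquad\Pr(I_n>\tau_n+kH)\le(1-p)^k.\label{eq:tail}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:relax}.
\end{IEEEproof}

\subsection{Frequently Updated Sensors}
For sensors with short intervals, it is enough to discard requests that do not fit.

\begin{lemma}\label{le:drop}
Let independent rules with total rate $\lambda$ share a bandwidth $M_1\ge1$. In each slot, serve all requests if they fit, and otherwise serve $M_1$ of them chosen uniformly. Let the rules continue as if every request had been served. Then sensor $n$ uses no more power than its rule, and its mean age is at most
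\[
a_n\Big(1+2\,\frac{(\lambda+1-M_1)^++\sqrt\lambda}{M_1}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $K$ be one plus the number of requests of the other sensors in a slot. A request of sensor $n$ is discarded with conditional probability $\delta=(K-M_1)^+/K$. The process $K$ is stationary and independent of sensor $n$. By H\"older's inequality, given the requests of sensor $n$, its last $i$ requests were all discarded with probability at most $\E\delta^i$.

That event adds the $i$th previous interval to the age. By Cauchy--Schwarz, this interval has mean at most $r_n\E I_n^2\le2a_n$. Finally, $\sum_{i\ge1}\delta^i=(K-M_1)^+/M_1$, $\E K\le\lambda+1$ and $\operatorname{Var}K\le\lambda$.
\end{IEEEproof}

We now fix the parameters of the construction:
\begin{gather*}
\Lambda=\lceil C_0\ln(2MT)\rceil,\quad G=\lceil\min\{T^{2/3},\sqrt{MT}\}\rceil,\\
R=2\Lambda^4(M+G),\quad b=\lceil\Lambda^8\sqrt R\rceil,\quad h=\min\{M,b\},\\
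w=\lceil\Lambda^2b/h\rceil,\quad L=\lceil\Lambda NR(T+w)^2\rceil.
\end{gather*}
Here $C_0=C_0(H,p)$ is large, and in the proofs the constants $C,c$ do not depend on it. Since $b^2/h\le b+b^2/M$, we have
\begin{equation}
M/\sqrt R+(T+w)/R+hw^2=\tO(\Psi).\label{eq:budget}
\end{equation}
A quantity is \textit{negligible} if it is at most $L^Ce^{-c\Lambda}$. For large $C_0$ this is below any prescribed power of $1/L$. An event holds \textit{with high probability} (w.h.p.) if its complement has negligible probability.

Call a sensor \textit{fast} if $1/r_n<w$, and \textit{slow} otherwise. Let $\lambda$ be the total rate of the fast sensors. There are at most $\lambda w$ of them, each with $a_n\le Cw$.
\begin{itemize}
\item If $\lambda\le4h$, give each fast sensor a new rule: transmit when the age is at least $w$ and the state is cheapest. This makes it slow, satisfies \eqref{eq:tail}, and lowers its rate and power. Put $M'=M$.
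\item If $\lambda>4h$, then $h=b\ge\sqrt M$. Serve the fast sensors by Lemma~\ref{le:drop} with $M_1=\lfloor\lambda\rfloor-h\ge\lambda/2$. Put $M'=M-M_1$.
\end{itemize}
In both cases the sum of the mean ages grows by at most $Chw^2$. The slow sensors are left with a bandwidth $M'$ that is at least $h$ and at least their total rate. The rest of the construction concerns only them.

\subsection{Virtual Requests of a Single Sensor}
The policy works in frames of $L$ slots, each preceded by $w$ idle slots. We describe one frame, numbered $1,\dots,L$, and omit the subscript $n$ where possible. Let $\Theta=1/r+1/N$ be the target period. Then $\Lambda^2\le w\le\Theta\le C(T+w)$.

A \textit{trial} is the sequence of channel states and actions that the rule produces in a typical interval, from age $\tau$ until it transmits. We cut the trial after $\Lambda$ slots, so its waiting time is $X=\min\{I-\tau,\Lambda-1\}$. Its \textit{label} is the state in which it transmits, or the cheapest state if it was cut. By \eqref{eq:tail},
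\begin{equation}
\begin{gathered}
0\le\Theta-\tau-\E X\le2/N,\qquad\operatorname{Var}X\le\operatorname{Var}I,\\
r\,\E\,\omega(\text{label})\le\mathcal{E}.
\end{gathered}\label{eq:trial}
\end{equation}

Take independent trials indexed by $j$, and put $\bar X_j=X_j-\E X$. Trial $j$ opens in slot $o_j$ and makes its request in slot $s_j=o_j+X_j$, where
\begin{equation}
o_j=\Big\lfloor j\Theta+Y_j+\sum_{i=1}^R\Big(1-\frac{i-1}R\Big)\bar X_{j-i}\Big\rfloor.\label{eq:open}
\end{equation}
Thus the sensor follows its rule, but takes back each random delay gradually over $R$ intervals. The \textit{offsets} $Y_j$ are independent of the trials and are chosen in the next section. The index $j$ ranges over a shortest interval of $R2^k$ integers that contains $[-L/\Theta,3L/\Theta]$. We draw $R$ earlier trials to start the sum.

From \eqref{eq:open} we get
\begin{equation}
s_{j+1}-s_j=\tau+X_{j+1}+e_j.\label{eq:gap}
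\end{equation}
Here the integer $e_j$ is the change of the floor in \eqref{eq:open} when its argument is increased by
\begin{equation}
v_j=\Theta-\tau-\E X+Y_{j+1}-Y_j-\frac1R\sum_{i=1}^R\bar X_{j-i}.\label{eq:v}
\end{equation}

\section{Multi-Sensor Opportunistic Scheduling}
Let $A(t)$ be the number of requests of all slow sensors in slots $1,\dots,t$, and let $\bar r=\sum_n1/\Theta_n\le M'$. We first make $\E A(t)$ close to $\bar rt$, then make $A(t)$ itself close to $\bar rt$, and finally turn requests into transmissions.

\subsection{Determination of the Offsets}
\begin{lemma}\label{le:offset}
The offsets can be chosen as functions of independent bounded random variables, called knots. Each knot affects at most $2R$ consecutive offsets of one sensor. There are numbers $y_{n,j}\le C\Theta_n/\Lambda$ such that:
\begin{enumerate}
\item[(a)] $|Y_{n,j}|\le C\Lambda^3\Theta_n$ and $|Y_{n,j+1}-Y_{n,j}|\le y_{n,j}$;
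\item[(b)] $\sum_{n,j}(y_{n,j}+y_{n,j}^2)=\tO(L\Psi)$;
\item[(c)] each $Y_{n,j}$ equals w.h.p.\ a Gaussian variable of variance at least $1$;
\item[(d)] $|\E A(t)-\bar rt|\le1$ for $0\le t\le2L$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:offset}.
\end{IEEEproof}

By (a) and \eqref{eq:open}, on every sample path
\begin{equation}
|s_j-j\Theta|\le R\Theta,\qquad|s_{j+1}-s_j-\Theta|\le C\Theta/\Lambda.\label{eq:regular}
\end{equation}
We call this joint law of knots and trials the \textit{independent model}.

\subsection{Balancing the Channel Randomness}
In the independent model, $A(t)$ fluctuates too much. We need to correlate the sensors without looking ahead, and with so little relative entropy that the trials can mostly copy the real channels. The next lemma is the main tool.

\begin{lemma}\label{le:balance}
Let $Z_1,\dots,Z_k$ be random sequences of bounded length with laws $\mu_i$, where the end of each sequence can be recognized from its entries. Let $F_i(Z_i)\in\mathbb{R}^d$ satisfy $\|F_i\|\le\rho$. Suppose that the entries must be drawn one at a time, each sequence in its own order, with an interleaving that may depend on earlier entries. For any $\Lambda\ge1$, they can be drawn so that:
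\begin{enumerate}
\item[(a)] each $Z_i$ has law $\mu_i$;
\item[(b)] the expected sum over all draws of $\mathrm{KL}(\nu'\|\nu)$ is at most $k$, where $\nu'$ is the law used for the draw and $\nu$ is the conditional law of that entry under $\mu_i$;
\item[(c)] $\|\sum_i(F_i-\E F_i)\|_\infty\le C\Lambda^{3/2}\rho$ with probability at least $1-C(k+d)e^{-\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We give the procedure here and analyze it in Appendix~\ref{ap:balance}. Keep a law $\phi_i$ for each sequence, initially $\mu_i$, and a weight $\beta_i$, initially $2$. Let $m_i$ and $\Sigma_i$ be the mean and covariance of $F_i$ under $\phi_i$. Put $\kappa=C_1\Lambda\rho^2$ for a large absolute constant $C_1$, and $S=\kappa\,\mathrm{Id}+\sum_i\beta_i\Sigma_i$. To draw an entry of $Z_i$, do the following, using the values from before the draw.
\begin{enumerate}
\item Draw the entry from $\phi_i$ and condition $\phi_i$ on it. Let $\xi$ be the resulting change of $m_i$.
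\item Put $z=(S-\beta_i\Sigma_i)^{-1}\xi$. For each $j\ne i$, multiply $\phi_j$ by the density $1-\beta_j\langle z,F_j-m_j\rangle$.
\item Replace $\beta_i$ by $(\beta_i-\epsilon)^+$, where $\kappa\epsilon$ is the conditional mean of $\|\xi\|^2$ before the draw.
\end{enumerate}
\end{IEEEproof}

A request is \textit{mismatched} if its label differs from the real channel state in its slot.

\begin{corollary}\label{co:virtual}
The controller can generate the requests causally so that the knots and trials of each single sensor have the same law as in the independent model, and:
\begin{enumerate}
\item[(a)] w.h.p., $|A(t)-\bar rt|\le b-1$ for all $0\le t\le2L$;
\item[(b)] the expected number of mismatched requests in the frame is at most $CL\sqrt M$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ap:balance}.
\end{IEEEproof}

\subsection{Scheduling with the Hard Bandwidth Constraint}
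Add evenly spaced dummy requests at rate $M'-\bar r$. Each is treated as the only request of a separate sensor with a one-state channel, and serving it uses one unit of bandwidth. Counting them in $A(t)$, we have w.h.p.
\begin{equation}
|A(t)-M't|\le b\quad\text{for }0\le t\le2L.\label{eq:flat}
\end{equation}

Let $w_0=\lceil3\Lambda b/h\rceil$. In slot $t$, an unserved request with $s_j\ge1$ is \textit{late} if $s_j<t$, and \textit{due} if $s_j=t$. It is \textit{early} if $s_j>t$ and $o_j\le t+w_0$. The controller knows the early requests, because $o_j$ is fixed when the previous trial ends. The policy $\tilde\pi$ acts as follows.
\begin{itemize}
\item A due request is \textit{ready} if it is not mismatched. A late or early request is ready if its real channel is in the cheapest state and a fresh fair coin shows heads.
\item Exactly $M'$ ready requests are served. Late requests go first, oldest first, then due requests, then early requests.
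\item The frame is \textit{aborted}, and the slow sensors stay idle until it ends, if the bound in \eqref{eq:flat} fails in the current slot, fewer than $M'$ requests are ready, or a request is late by more than $w/4$ slots.
\end{itemize}
Service does not affect the virtual requests. Early service keeps the slots full when many requests are mismatched at once.

\begin{lemma}\label{le:dispatch}
W.h.p.\ the frame is not aborted. The expected number of requests served outside their own slot is $\tO(Lh)$, and each is moved by at most $w/4$ slots.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:dispatch}.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
For any $1\le M<N$ and any network that satisfies \eqref{eq:mix} and has time scale $T$, the policy $\tilde\pi$ is feasible and
\[
J(\tilde\pi)-J_R=\tO\Big(\frac{\sqrt M+T^{1/3}+\sqrt{T/M}}N\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:upper}.
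\end{IEEEproof}

When $T$ is bounded, as in the regime of \cite{tang}, the logarithms can be avoided. Applying Lemma~\ref{le:drop} to all sensors gives a gap of at most $4J_R/\sqrt M\le CT/\sqrt M$, which is then $\mathcal{O}(1/\sqrt N)$.

\section{Tightness of the Bound}
\begin{theorem}\label{th:lower}
There are absolute constants $c,T_0>0$ for which the following networks exist. Each has bandwidth $M$, time scale $T$, and $cMT\le N\le MT$ sensors.
\begin{enumerate}
\item[(i)] For every $M\ge2$ and $T\ge3$, a network of identical sensors with i.i.d.\ two-state channels ($H=1$, $p=1/3$) in which
\[J^*-J_R\ge c\sqrt M/N.\]
\item[(ii)] For every $M\ge1$ and $T\ge T_0$, a network with one-state channels in which
\[J^*-J_R\ge\frac{c\,(T^{1/3}+\sqrt{T/M})}{N\ln^7T}.\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:lower}.
\end{IEEEproof}

Substituting $T=\mathcal{O}(N/M)$ in Theorem~\ref{th:upper} gives three regimes.

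\begin{corollary}
Suppose that \eqref{eq:mix} holds and that $\mathcal{E}_n\ge\rho_0\frac MN\min_q\omega_n(q)$ for all $n$, where $\rho_0>0$ is fixed. Then, with constants that also depend on $\rho_0$,
\[
J^*-J_R=\begin{cases}
\tO(M^{-1}N^{-1/2}),&M\le N^{1/4};\\
\tO(M^{-1/3}N^{-2/3}),&N^{1/4}\le M\le N^{2/5};\\
\tO(M^{1/2}N^{-1}),&M\ge N^{2/5}.
\end{cases}
\]
\end{corollary}

The networks of Theorem~\ref{th:lower} satisfy this hypothesis with an absolute $\rho_0$. Hence none of the three rates can be improved in general by more than logarithmic factors. Fading causes the gap in the last regime, and collisions between different periods cause it in the first two.

\section{Conclusions}
For independent, uniformly ergodic channels, we have found the worst-case distance between the minimum AoI and its LP bound for every bandwidth, up to logarithmic factors. Three questions remain open. The logarithmic factors have not been optimized. We do not know whether the same gap can be reached in polynomial time. Finally, $T$ depends on the smallest budget, and we do not know whether it can always be replaced by $N/M$.

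\appendices
\section{Proof of Lemma~\ref{le:relax}}\label{ap:relax}
Call a law of $(x,q,u)$ \textit{balanced} if one step of the dynamics maps it to its own $(x,q)$-marginal. Consider a policy for Problem~\ref{pb:rel} with finite $J$. The time-averaged laws of each sensor are tight. Their limit points are balanced and meet the constraints, and by Fatou's lemma their mean ages sum to at most $NJ$.

The same compactness gives balanced laws that minimize the summed mean age under the constraints. Each defines a rule, and the real age under a rule never exceeds the virtual age. So these rules solve Problem~\ref{pb:rel}.

Very rare transmissions meet the constraints strictly. Hence there are Lagrange multipliers $W,\lambda_n\ge0$, with complementary slackness, such that rule $n$ minimizes the mean of $x+g(q)u$, where $g=W+\lambda_n\omega_n$. Compare it with the rule that transmits in the cheapest state at ages of at least $2T$, which meets the power budget. This gives
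\[
a_n+Wr_n\le CT+W/(2T).
\]
Summing over $n$ and using $N\le MT$ gives $WM\le CMT^2+WM/2$. Thus $W\le CT^2$ and $a_n\le CT$.

Let $V_\alpha$ be the $\alpha$-discounted value for the cost $x+g(q)u$. By value iteration, $V_\alpha(x,q)-x$ is nondecreasing in $x$. Two independent copies of the channel meet in mean time at most $H/p$. Transmitting until they meet shows that $|V_\alpha(1,q)-V_\alpha(1,q')|\le(1+\max g)H/p$. Since one may always transmit at once, $V_\alpha(x,q)-x-V_\alpha(1,1)$ is bounded uniformly in $x,q,\alpha$. Along a sequence $\alpha\to1$ we obtain
\[
V(x,q)+\gamma=x+\min\{P_nV(x+1,q),\,g(q)+P_nV(1,q)\},
\]
where $V-x$ is bounded and nondecreasing in $x$.

The first term in the minimum grows by at least $1$ with each unit of $x$. So for each $q$ there is $\tau_q\ge1$ such that idling is strictly better for $x<\tau_q$, and transmitting is strictly better for $x>\tau_q$. Integrating the equation against a balanced law shows that an optimal law uses only minimizing actions. Take $\tau_n=\min_q\tau_q$. At the ages $\tau_n+H,\tau_n+2H,\dots$, the channel is in a state attaining this minimum with conditional probability at least $p$. This proves \eqref{eq:tail}.

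\section{Proof of Lemma~\ref{le:offset}}\label{ap:offset}
The knots will be Gaussian. The following lemma reduces most of their variances while preserving a given list of expectations.

\begin{lemma}\label{le:gauss}
Let $f_1,\dots,f_k$ be smooth $\mathbb{R}^d$-valued functions of $(m,s)\in\mathbb{R}\times(0,\infty)$ with $\partial_sf_i=\frac12\partial_m^2f_i$. Let $m_i\in\mathbb{R}$ and $\sigma^2/4\le s_i\le\sigma^2$. There are $(m_i',s_i')$ with $\sum_if_i(m_i',s_i')=\sum_if_i(m_i,s_i)$,
\[
|m_i'-m_i|\le\sigma\ln(4k),\qquad\sigma^2/4\le s_i'\le s_i,
\]
and $s_i'=\sigma^2/4$ for all but at most $d+1$ indices.
\end{lemma}
\begin{IEEEproof}
Append to $f_i$ the coordinate $e^{s/(2\sigma^2)}\cosh((m-m_i)/\sigma)$, which solves the same equation. Fix a small $\varepsilon>0$. While more than $d+1$ indices have current variance at least $\sigma^2/4+\varepsilon^2$, choose a unit vector $u$ supported on them with $\sum_iu_i\partial_mf_i=0$. Add $(\varepsilon u_i,-\varepsilon^2u_i^2)$ to the $i$th pair.

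The terms of order $\varepsilon$ and $\varepsilon^2$ in the change of $\sum_if_i$ vanish, and there are $\mathcal{O}(\varepsilon^{-2})$ steps. So the total change is $\mathcal{O}(\varepsilon)$ as long as the pairs stay in a fixed compact set. The appended sum starts at no more than $\sqrt e\,k$, so it stays below $2k$. This keeps every mean within $\sigma\ln(4k)$ of its start. Let $\varepsilon\to0$ along a subsequence.
\end{IEEEproof}

\textit{Knots.} A knot of \textit{level} $l$ belongs to a dyadic block of $R2^l$ indices of one sensor. Initially each sensor has a single knot, with law $\mathcal{N}(0,\Lambda^2\Theta^2)$, and all its offsets equal that knot.

A knot of level $l\ge1$, with law $\mathcal{N}(m,s)$ and midpoint $j_0$, can be \textit{split}. It is then replaced by two independent copies $Z,Z'$, one for each half of its block. On the \textit{ramp} $|j-j_0|\le R/2$ we put
\[
Y_j=m+(Z-m)\cos\varphi_j+(Z'-m)\sin\varphi_j,
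\]
where $\varphi_j=\frac\pi2(\frac12+\frac{j-j_0}R)$. To the left of the ramp $Z$ takes the place of the old knot, and to the right $Z'$ does. The number $m$ in this formula stays fixed afterwards. Ramps have disjoint interiors. A split changes the law of no single $Y_j$, so it preserves $\E A(t)$.

Write $s_j=\lfloor j\Theta+\zeta_j+Y_j\rfloor$, where the $\zeta_j$ of one sensor are identically distributed and independent of the offsets. Then $\E A(t)=U(t)-U(0)$, where
\[
U(t)=\sum_{n,j}\Pr(j\Theta_n+\zeta_{n,j}+Y_{n,j}<t+1).
\]
Initially, Poisson summation shows that $U'(t)-\bar r$ is negligible on $[0,2L]$.

\textit{Stages.} Let $\sigma$ run down the powers of two, from the first one above $\Lambda\max_n\Theta_n$ to $2$. At the start of stage $\sigma$, all knots of positive level have variance at most $\sigma^2$. Go through the levels from the top down to $1$. At each level treat the blocks in even positions, and then those in odd positions, as follows.

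Consider the knots of these blocks with variance above $\sigma^2/4$. They affect disjoint sets of offsets. So $U$ is a constant plus one term for each of them, and each term solves the heat equation in the mean and variance of its knot. Apply Lemma~\ref{le:gauss} to the derivatives of $U$ of orders $0,\d,\Lambda-1$ on a grid of spacing $\sigma/2$ in $[0,2L]$. Here $d\le C\Lambda L/\sigma$. Then split the at most $d+1$ knots whose variance is still above $\sigma^2/4$.

Every affected offset has variance at least $\sigma^2/4$, before and after the step. The $\Lambda$th derivative of the normal distribution function is bounded by $\sqrt{\Lambda!}$. By Taylor's theorem, $U$ therefore changes on $[0,2L]$ by at most $CML/\sqrt{\Lambda!}$, which is negligible.

After stage $2$, all knots of positive level have variance $1$. Split them repeatedly down to level $0$, and call this stage $1$. Finally, clip each knot at $\Lambda$ standard deviations from its mean. W.h.p.\ this changes nothing, so (c) and (d) hold.

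\textit{Size of the ramps.} There are at most $\Lambda$ levels. So in stage $\sigma$ a knot and its ancestors have their mean moved at most $\Lambda$ times, each time by at most $\Lambda\sigma$. Hence both knots of a ramp created in stage $\sigma$ end within $C\Lambda^2\sigma$ of its $m$. We may take $y_j=C\Lambda^2\sigma/R$ on that ramp, and $y_j=0$ off the ramps. A sensor takes part only in stages with $\sigma<2\Lambda\Theta$. This gives (a) and $y_j\le C\Theta/\Lambda$.

A ramp of stage $\sigma$ adds $\tO(\sigma+\sigma^2/R)$ to the sum in (b). Stage $\sigma\ge2$ creates $\tO(L/\sigma)$ ramps, and stage $1$ creates at most $CML/R$. The sum is thus $\tO(L+L(T+w)/R)$, and (b) follows from \eqref{eq:budget}.

\section{Proofs of Lemma~\ref{le:balance} and Corollary~\ref{co:virtual}}\label{ap:balance}
\begin{IEEEproof}[Proof of Lemma~\ref{le:balance}]
Let $\E_*$ denote expectation given the history before a draw. We have $\|z\|\le\|\xi\|/\kappa\le2\rho/\kappa$, so the densities in step 2 lie in $[1/2,3/2]$. Since $\E_*\xi=0$, also $\E_*z=0$. Thus every $\phi_j$ is a measure-valued martingale, and it ends as the point mass at $Z_j$. This proves (a).

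It also follows that $m_i$ is a martingale bounded by $\rho$. So, from any time on,
\begin{equation}
\E_*\sum_{\text{remaining draws of }Z_i}\|\xi\|^2\le\rho^2.\label{eq:qv}
\end{equation}

For (b), let $\mathcal{K}$ be the sum over $j$ of the relative entropy of $\phi_j$ with respect to $\mu_j$ conditioned on the entries of $Z_j$ drawn so far. It is zero at the start and at the end. By the chain rule, step 1 lowers its conditional mean by $\mathrm{KL}(\nu'\|\nu)$. Let $\phi_j'$ be the law after step 2. Since $\E_*\phi_j'=\phi_j$, that step raises the conditional mean of $\mathcal{K}$ by
\[
\sum_{j\ne i}\E_*\mathrm{KL}(\phi_j'\|\phi_j)\le\sum_{j\ne i}\beta_j^2\,\E_*z^\top\Sigma_jz\le2\E_*\langle z,\xi\rangle\le2\epsilon.
\]
By \eqref{eq:qv}, these increases have total mean at most $2k\rho^2/\kappa\le k$.

For (c) we use the following fact. Suppose that a sum of nonnegative predictable terms always has conditional expected remainder at most $B$. Then it exceeds $C\Lambda B$ with probability at most $e^{-\Lambda}$. Indeed, each term is at most $B$, and by Markov's inequality each further increase by $3B$ has conditional probability at most $1/2$.

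By this fact and \eqref{eq:qv}, all weights stay at least $1$ with probability at least $1-ke^{-\Lambda}$. We stop the analysis before the first draw that would take a weight below $1$.

A draw changes $\sum_jm_j$ by
\[
\xi-\sum_{j\ne i}\beta_j\Sigma_jz=\kappa z.
\]
Let $S'$ be the matrix $S$ after the draw. For $j\neq i$, the martingale property shows that $\Sigma_j$ does not increase in conditional mean. The conditional mean of $\Sigma_i$ decreases by $\E_*\xi\xi^\top$. The new weight $\beta_i-\epsilon$ is at least $1$, so
\[
S-\E_*S'\succeq\E_*\xi\xi^\top+\epsilon\Sigma_i.
\]
Fix a unit vector $a$ and put $g=S^{-1}a$. From $Sz=\xi+\beta_i\Sigma_iz$ we get $\langle a,z\rangle=\langle g,\xi\rangle+\beta_ig^\top\Sigma_iz$. Moreover,
\[
(g^\top\Sigma_iz)^2\le(g^\top\Sigma_ig)\,\rho^2\|\xi\|^2/\kappa^2.
\]
Combining these bounds gives
\begin{align*}
\E_*\langle a,z\rangle^2&\le2g^\top(S-\E_*S')g\\
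&\le2\big(\E_*a^\top S'^{-1}a-a^\top S^{-1}a\big).
\end{align*}
The last step uses $a^\top S'^{-1}a\ge2\langle a,g\rangle-g^\top S'g$.

Now $0\le a^\top S^{-1}a\le1/\kappa$ at all times. So the conditional variances of the martingale $\langle a,\sum_jm_j\rangle$ always have expected remainder at most $2\kappa$. By the fact above, their sum is at most $C\Lambda\kappa$ with probability at least $1-e^{-\Lambda}$.

The increments of this martingale are at most $2\rho$. By Freedman's inequality \cite{freedman}, the probability that it moves by $y$ or more while its conditional variances sum to at most $V$ is at most $2\exp(-y^2/(2V+4\rho y))$. Take $V=C\Lambda\kappa$ and $y=C\Lambda^{3/2}\rho$, and let $a$ run over the coordinate vectors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:virtual}]
The entries of a trial are drawn in the slots that it occupies. A knot is drawn at the end of the trial just before the first one that it affects.

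Group the sensors into at most $\Lambda$ classes by the value of $\lfloor\log_2\Theta_n\rfloor$, and treat the classes separately. For a class, let $D$ be the least power of two above $10R\max_n\Theta_n$. Cut time into phases $(kD,(k+1)D]$ with $k\ge-2$, until slot $2L$ is passed. Entries before the first phase are drawn independently.

Let $A_n(t)$ count all requests of sensor $n$ up to slot $t$. By \eqref{eq:regular}, it is determined by the $s_j$ with $|j-t/\Theta_n|\le R+1$. These depend only on trials and knots drawn after slot $t-D$.

\textit{One phase.} For each dyadic interval $B\subseteq(kD,(k+2)D]$, take the number of requests of sensor $n$ in $B$, minus $|B|/\Theta_n$. Let $\Phi_n$ be the vector of these numbers.

We claim that $\|\Phi_n\|^2\le\rho^2:=C\Lambda^7R$ w.h.p. Each interval length below $\Theta_n$ contributes at most $CR$, by \eqref{eq:regular}. Consider a length $m\Theta_n$ with $m\ge1$. By Hoeffding's inequality, the sum in \eqref{eq:open} changes w.h.p.\ by at most $C\Lambda^{3/2}\sqrt m$ over any $Cm$ consecutive indices. With Lemma~\ref{le:offset}(a), each of the at most $CR/m$ coordinates of this length is at most $C\Lambda^3\sqrt m$ in absolute value. Summing over the at most $\Lambda$ lengths proves the claim.

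Condition on everything drawn before the phase. Let $Z_n$ be the entries of sensor $n$ in the phase, with their conditional law in the independent model. Let $F_n(Z_n)$ be the conditional expectation, in that model, of $\Phi_n\mathbf{1}\{\|\Phi_n\|\le\rho\}$. Draw the entries by Lemma~\ref{le:balance}. By part (a) of the lemma and induction over phases, each sensor keeps its law. In particular, the errors caused by the indicator have negligible expectation, and so are negligible w.h.p.

\textit{Part (a).} Consider the forecast of $\sum_nA_n(t)$ for the class, computed in the independent model from the entries drawn so far. It changes only in the phase that contains $t$ and in the one before. In each of them, the change is a sum of at most $\Lambda$ coordinates of $\sum_n(F_n-\E F_n)$, up to the negligible errors above.

Sum over the classes, and apply this at $t$ and at $0$. W.h.p.\ we get $|A(t)-\E A(t)|\le C\Lambda^{7/2}\rho\le C\Lambda^7\sqrt R$. Lemma~\ref{le:offset}(d) now gives (a).

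\textit{Part (b).} The generator reads a real channel only in the slots of the frame that a trial occupies. In such a slot, it couples the virtual state maximally with the real one, using the law of the real state given its earlier readings. This leaves the virtual law unchanged.

Suppose that the two states have agreed so far in a trial. Then the law of the next real state is the state marginal of $\nu$. In the first slot of a trial, these two laws are both within a negligible distance of the steady state. This follows from \eqref{eq:mix}, because $\tau\ge\Lambda$ and the previous reading is at least $\Lambda$ slots old. By Pinsker's inequality, a first disagreement occurs with conditional probability at most $\sqrt{\mathrm{KL}(\nu'\|\nu)}$ plus a negligible term.

There are at most $C\Lambda ML$ draws. There are at most $CML/R$ pairs of a sensor and a phase, which bounds the expected total relative entropy. By Cauchy--Schwarz, the expected number of trials with a disagreement is at most $CML\sqrt{\Lambda/R}+1\le CL\sqrt M$. Cut trials are negligible, and at most $N\le L$ trials straddle the start of the frame.
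\end{IEEEproof}

\section{Proof of Lemma~\ref{le:dispatch}}\label{ap:dispatch}
Until an abort, \eqref{eq:regular} shows that each sensor has at most one request that is late, due or early. A late request is moved by at most $w/4$ slots, and an early one by at most $w_0+\Lambda\le w/4$.

Let $\alpha=p2^{-H}$. Fix $k$ late or early requests of distinct sensors at the end of slot $t-H$. Independently, with probability at least $\alpha$, each has tails in the next $H-1$ slots and has heads and the cheapest state in slot $t$. So w.h.p.\ at least $\alpha k/2-\Lambda$ of them do. We assume this for the sets used below, and we assume \eqref{eq:flat}.

At the end of slot $t$, let $B_t$ count the unserved requests with $1\le s_j\le t$. Let $E_t$ count the served requests with $s_j>t$. Both are zero for $t\le0$. Let $\chi_t$ count the mismatched requests of slot $t$. Before an abort we have $|B_t-E_t|\le b$, and each slot has at most $M'+2b$ requests.

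If no early request is served in slot $t$, then $B_t\le B_{t-1}+2b$ and $E_t\le E_{t-1}$. Otherwise all ready late and due requests are served. In that case $B_t\le B_{t-1}+\chi_t$, less the number of ready late requests.

If $E_t=0$, then $B_t\le b$. If $E_t>0$, let $u\le t$ be the last slot with an early service. Then $u\ge t-w_0-\Lambda$, and $B_t\le E_u+b\le B_u+2b$. Applying the estimate above to the requests counted in $B_{u-H}$ gives
\begin{equation}
B_t\le(1-\alpha/2)B_{u-H}+Cb+\sum_{u-H<u'\le u}\chi_{u'}.\label{eq:contract}
\end{equation}
Since $\chi_t\le M'+2b$, induction gives $B_t,E_t\le C(M'+b)$. Iterating \eqref{eq:contract} $\Lambda$ times gives
\begin{equation}
B_t\le Cb+\sum_{t-C\Lambda w_0<u\le t}\chi_u.\label{eq:backlog}
\end{equation}

We now exclude the other two causes of an abort. Consider the requests that are unserved at the end of slot $t-H$ and whose trials open in $(t,t+w_0-H]$. Their number is at least
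\[
M'(w_0-\Lambda-H)-2b-E_{t-H}\ge c\Lambda(M'+b).
\]
So at least $M'$ of them are ready in slot $t$.

Next, a late request has at most $C(M'+b)$ requests ahead of it. So it can be ready and unserved in at most $Cb/h$ slots. In every $H$th slot it is ready with conditional probability at least $p/2$. W.h.p.\ it is therefore served within $C\Lambda b/h\le w/4$ slots.

If $b\ge M$, at most $ML=hL$ requests are served in all. If $b<M$, then $h=b$ and $w_0=3\Lambda$. The number served outside their own slot is at most $\sum_t(B_t+E_t)$. By \eqref{eq:backlog} and Corollary~\ref{co:virtual}(b), its mean is $\tO(L(b+\sqrt M))=\tO(Lh)$.

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
The bandwidth constraint holds by construction. Section IV-B accounts for the fast sensors, so we consider the slow ones.

\textit{Power.} Serving a request costs either the power of its label or the smallest power. By \eqref{eq:regular}, the requests that can be served in a frame have indices in a fixed set of size $L/\Theta+\mathcal{O}(R)$. This is at most $rL$, because $r-1/\Theta\ge c/(N(T+w)^2)$. Each label has its original law, so \eqref{eq:trial} gives \eqref{eq:power}.

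\textit{Virtual intervals.} By \eqref{eq:trial}, \eqref{eq:v} and Hoeffding's inequality, w.h.p.
\[
|v_j|\le\eta_j:=2/N+\Lambda^2/\sqrt R+y_j.
\]
Then $|e_j|\le\eta_j+1$. Also $e_j=0$ unless the argument of the floor in \eqref{eq:open} is within $\eta_j$ of an integer. The offset $Y_j$ is independent of the trials of its sensor. So by Lemma~\ref{le:offset}(c), this has probability at most $C\eta_j$, up to a negligible term. Hence $\E e_j^2\le C(\eta_j+\eta_j^2)$. Lemma~\ref{le:offset}(b) and \eqref{eq:budget} give
\begin{equation}
\E\sum_{n,j}e_{n,j}^2=\tO(L\Psi).\label{eq:corr}
\end{equation}

\textit{Real intervals.} In a frame that is not aborted, let request $j$ be served in slot $s_j+d_j$. By Lemma~\ref{le:dispatch} and \eqref{eq:budget},
\begin{equation}
\E\sum_{n,j}d_{n,j}^2=\tO(Lhw^2)=\tO(L\Psi).\label{eq:moves}
\end{equation}
By \eqref{eq:gap}, the real intervals are $I_j'=\tau+X_j+\delta_j$, where $\delta_j=e_{j-1}+d_j-d_{j-1}$. Since $\delta_j$ is an integer and $|\tau+X_j-\Theta|\le C\Lambda$,
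\[
(I_j'-\Theta)^2\le(\tau+X_j-\Theta)^2+C\Lambda\delta_j^2.
\]
The first term has mean at most $\operatorname{Var}I+4/N^2$.

There are $L/\Theta+\mathcal{O}(R)$ intervals, and none is longer than $3\Theta$. Summing the age over them gives
\[
2\sum_tx(t)\le(\Theta+1)L+\sum_j(I_j'-\Theta)^2+CR\Theta^2+C\Theta x_0,
\]
where $x_0$ is the age before the frame and the idle slots are included.

Whatever happened in earlier frames, a frame is aborted with negligible probability. Hence $\E x_0\le C\Theta$, and aborted frames add a negligible amount. Also $\sum_nR\Theta_n^2\le CL$. Sum over the slow sensors, and use \eqref{eq:age}, \eqref{eq:corr} and \eqref{eq:moves}. Their average ages sum to at most $\sum_na_n+\tO(\Psi)$. Adding the $Chw^2$ from Section IV-B proves the theorem.

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
In this appendix all constants are absolute, and $L\to\infty$ is the time horizon.

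\subsection{Proof of Part (i)}
Let $k=\lfloor T\rfloor-1\ge2$ and $\gamma=\lfloor M/2\rfloor/M\in[1/3,1/2]$. Take $N=M(k+1-\gamma)$, and put $r=M/N$ and $\beta=(1-\gamma)^2$. In each slot, a channel is in state $1$ with probability $\gamma$ and in state $2$ otherwise. Let $\omega(q)=q$ and $\mathcal{E}_n=r(1+\beta)$.

Let $u^*$ be the rule that transmits when $x>k$, or when $x=k$ and $q=1$. It has rate $r$, power $\mathcal{E}_n$ and mean age $a^*=k+1-rk(k+1)/2$. Thus $J_R\le a^*$.

Put $g(x,q)=\frac12(x-k)(x-k-1)+q-1$. Define $V(x,q)=\beta$ for $x<k$, $V(k,1)=0$, $V(k,2)=1-\gamma$, and $V=g$ for $x>k$. Checking these cases shows that, for either action $u$ and next state $(x',q')$,
\[
u\,(g(x,q)-\beta)+\E V(x',q')-V(x,q)\ge\tfrac13\mathbf{1}\{u\ne u^*\}.
\]

Take a feasible policy and one sensor. Let $K$ be its expected number of transmissions, and $K'$ its expected number of deviations from $u^*$. The ages in an interval of length $I$ sum to
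\[
\tfrac12(I-k)(I-k-1)+(k+1)I-\tfrac12k(k+1).
\]
Sum the inequality above over time. The final value of $V$ is at most $1$ plus the quadratic term of the last, incomplete interval. By the power constraint, the expected number of transmissions in state $2$ is at most $r(1+\beta)L-K+o(L)$. We obtain
\begin{multline*}
\E\sum_{t\le L}x(t)\ge a^*L+K'/3\\+\big(\tfrac12k(k+1)-1-\beta\big)(rL-K)-o(L).
\end{multline*}
The coefficient of $rL-K$ exceeds $1$. Put $\Delta=N(J-a^*)$ and sum over the sensors. The expected number of deviations plus unused units of bandwidth is then at most $3\Delta L+o(L)$.

In slot $t$, this number is at least $|\Omega_t-M|$, where $\Omega_t$ counts the sensors for which $u^*=1$. Let $n_t$ count the sensors of age $k$, so that $n_t\le M$ for $t>k$. Given the past, $\Omega_t$ is a constant plus a binomial variable with parameters $n_t,\gamma$. So the conditional mean of $|\Omega_t-M|$ is at least $c\sqrt{n_t}\ge cn_t/\sqrt M$.

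After each transmission, a sensor reaches age $k$ unless it deviates. Hence $\sum_t\E n_t\ge(M-3\Delta)L-o(L)$. It follows that $3\Delta\ge c(M-3\Delta)/\sqrt M$, and so $\Delta\ge c\sqrt M$.

\subsection{Proof of Part (ii)}
We use the following consequence of a theorem of Talagrand \cite{talagrand}. Among any $G\ge2$ characters of the circle there are at least $cG$ on whose span $\|f\|_{L^2}\le C\ln G\,\|f\|_{L^1}$.

\textit{The network.} Let $\ell=\ln T$ and $\Theta=\lfloor T/4\rfloor$, with $G$ as in Section IV-B. Choose such a set $\mathcal{S}$ of integers in $(8G,9G]$, and put $f_j=j/(32G\Theta)$. Each transmission costs $1$, and sensor $n$ has budget $1/T_n$. There are three kinds of sensors:
\begin{itemize}
\item one \textit{probe} with $T_n=1/f_n$ for each $n\in\mathcal{S}$;
\item \textit{bulk} sensors with $T_n=\Theta$;
\item one \textit{filler} with $T_n\in(\Theta/2,\Theta]$.
\end{itemize}
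The number of bulk sensors and the period of the filler are chosen so that $\sum_n1/T_n=M$. All periods lie in $[\Theta/2,T]$, so $cMT\le N\le MT$.

Let $\Gamma=\sum_n(T_n+1)/2$. Using intervals of lengths $\lfloor T_n\rfloor$ and $\lceil T_n\rceil$ adds at most $1/(8T_n)$ to the age of a non-bulk sensor. Hence $NJ_R\le\Gamma+1$. Let a feasible policy have $NJ\le\Gamma+\Delta$, with $\Delta>0$. Since $T/G\ge c(T^{1/3}+\sqrt{T/M})$, it suffices to show that $\Delta\ge cT/(G\ell^7)$.

\textit{A good window.} If the transmissions of sensor $n$ cut $[0,L]$ into $k_n$ intervals $I$, then
\[
2\sum_tx_n(t)=(T_n+1)L+\sum_I(I-T_n)^2+T_n^2\Big(\frac L{T_n}-k_n\Big).
\]
The power constraint gives $\E k_n\le L/T_n+o(L)$. Charge $(I-T_n)^2/I$ to each slot of an interval $I$, and charge $\Theta^2/4$ for each unused unit of bandwidth. The expected total charge is at most $2\Delta L+o(L)$.

Put $m=\lceil\ell^3G\rceil$ and $W=m\Theta$. Some sample path has a block of $3W$ slots, away from both ends of the horizon, with charge $\mathcal{C}\le7\Delta W$. Shift time so that this block is $(-W,2W]$. If $\mathcal{C}>\Theta^2/\ell^4$ we are done, so assume the opposite.

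Then every slot of the block is full. Every interval that meets $[-W/2,3W/2]$ lies inside the block, because otherwise it would be charged at least $cW^2$ there. So these intervals satisfy $\sum(I-T_n)^2\le\mathcal{C}$, and each sensor has between $cm$ and $Cm$ of them.

Let $V_n$ be the sum of $|I-T_n|$ over these intervals of sensor $n$. By Cauchy--Schwarz,
\begin{equation}
\sum_nV_n^2\le Cm\Theta^2/\ell^4.\label{eq:V}
\end{equation}
Let $g$ be a Lipschitz function supported in $[0,W]$. Summing over the transmission times $s$ of sensor $n$ and telescoping gives
\begin{equation}
\Big|\sum_s\big(g(s+T_n)-g(s)\big)\Big|\le V_n\|g'\|_\infty.\label{eq:tele}
\end{equation}

\textit{A test function.} For each probe $n$, fix a transmission time $t_n\in[0,W]$. Put $a_n=e^{-2\pi if_nt_n}/(e^{2\pi if_n\Theta}-1)$, so that $|a_n|\le1$. By the choice of $\mathcal{S}$ and the Hahn--Banach theorem, some periodic function bounded by $C\ell\sqrt G$ has these Fourier coefficients on $\mathcal{S}$. Convolving it with a modulated de la Vall\'ee Poussin kernel gives
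\[
P(t)=\sum_{7G<j\le10G}a_je^{2\pi if_jt},\qquad\|P\|_\infty\le C\ell\sqrt G.
\]
In particular, $\sum_j|a_j|^2\le C\ell^2G$. For each probe $n$, define
\[
P^{(n)}(t)=\sum_{j\ne n}\frac{e^{2\pi if_j\Theta}-1}{e^{2\pi ij/n}-1}\,a_je^{2\pi if_jt}.
\]
Then
\[
P(t+\Theta)-P(t)=e^{2\pi if_n(t-t_n)}+P^{(n)}(t+T_n)-P^{(n)}(t).
\]
We have $\|P^{(n)}\|_\infty\le CG\sum_{j\ne n}|a_j|/|j-n|$. So Young's convolution inequality gives
\begin{equation}
\sum_{n\in\mathcal{S}}\|P^{(n)}\|_\infty^2\le C\ell^4G^3.\label{eq:Pn}
\end{equation}

Let $\psi$ be the tent function of height $1$ on $[0,W]$. By Bernstein's inequality, $\|(\psi P)'\|_\infty\le C\|P\|_\infty/\Theta$, and the same holds for $P^{(n)}$. Put
\[
\varphi(t)=(\psi P)(t+\Theta)-(\psi P)(t).
\]
Since $\Theta$ is an integer and all slots are full, the sum of $\varphi$ over all transmissions is zero.

\textit{The probes.} At a transmission time $s\in[0,W]$ of probe $n$, we have $|e^{2\pi if_n(s-t_n)}-1|\le CV_n/\Theta$. Apply \eqref{eq:tele} to $\psi P^{(n)}$, and use $|\psi'|\le2/W$. The real part of the sum of $\varphi$ over this probe is at least
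\[
cm-\frac{CV_n}\Theta\big(m+\|P^{(n)}\|_\infty\big)-C\big(\|P\|_\infty+\|P^{(n)}\|_\infty\big).
\]
By \eqref{eq:V}, \eqref{eq:Pn} and Cauchy--Schwarz, the subtracted terms sum over $n\in\mathcal{S}$ to at most $CmG/\sqrt\ell$. The filler contributes at most $Cm\ell\sqrt G$ in absolute value. For $T\ge T_0$, the sum of $\varphi$ over the bulk sensors must therefore have absolute value at least $cmG$.

\textit{The bulk.} Let $V$ be the sum of $V_n$ over the bulk sensors. By \eqref{eq:tele} with $g=\psi P$, we get $V\ge cW\sqrt G/\ell$. Their deviations $I-\Theta$ are integers, so $\mathcal{C}\ge V$. They have at most $CMW$ intervals in the block, so also $\mathcal{C}\ge cV^2/(MW)$. Hence
\[
\Delta\ge\frac{\mathcal{C}}{7W}\ge\frac c{\ell^2}\max\Big\{\sqrt G,\frac GM\Big\}\ge\frac{cT}{G\ell^2},
\]
by the definition of $G$. This completes the proof.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \textit{Proc. IEEE INFOCOM}, 2012.
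\bibitem{tang} H. Tang, J. Wang, L. Song, and J. Song, ``Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 38, no. 5, 2020, arXiv:1912.05947.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \textit{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, 2018.
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096.
\bibitem{hatami} M. Hatami, M. Leinonen, Z. Chen, N. Pappas, and M. Codreanu, ``On-demand AoI minimization in resource-constrained cache-enabled IoT networks with energy harvesting sensors,'' \textit{IEEE Trans. Commun.}, vol. 70, 2022.
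\bibitem{ftva} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \textit{Proc. NeurIPS}, 2023.
\bibitem{zhang} X. Zhang, Y. Hong, and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072.
\bibitem{gast} N. Gast, B. Gaujal, and C. Yan, ``Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality,'' \textit{Math. Oper. Res.}, vol. 49, 2024.
\bibitem{hongexp} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882.
\bibitem{hong26} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132.
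\bibitem{rtv} A. Corominas, W. Kubiak, and N. Moreno Palli, ``Response time variability,'' \textit{J. Sched.}, vol. 10, 2007.
\bibitem{kempe} D. Kempe, L. J. Schulman, and O. Tamuz, ``Quasi-regular sequences and optimal schedules for security games,'' arXiv:1611.07169.
\bibitem{pinwheel} ``Pinwheel density for large minimum periods and Bamboo Garden Trimming,'' arXiv:2612.50834.
\bibitem{gsw} N. Bansal, D. Dadush, S. Garg, and S. Lovett, ``The Gram--Schmidt walk: A cure for the Banaszczyk blues,'' in \textit{Proc. ACM STOC}, 2018.
\bibitem{harshaw} C. Harshaw, F. S\"avje, D. A. Spielman, and P. Zhang, ``Balancing covariates in randomized experiments with the Gram--Schmidt walk design,'' \textit{J. Amer. Statist. Assoc.}, vol. 119, 2024.
\bibitem{chen} Y. Chen and R. Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \textit{Proc. IEEE FOCS}, 2022.
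\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \textit{IEEE Trans. Inf. Theory}, vol. 32, no. 3, 1986.
\bibitem{beck} J. Beck and T. Fiala, ```Integer-making' theorems,'' \textit{Discrete Appl. Math.}, vol. 3, 1981.
\bibitem{lovett} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \textit{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \textit{Ann. Probab.}, vol. 3, 1975.
\bibitem{talagrand} M. Talagrand, ``Selecting a proportion of characters,'' \textit{Israel J. Math.}, vol. 108, 1998.
\end{thebibliography}
\end{document}
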